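# Multi-Task ReLU Networks Connect the Dots: From Global Minimizers to Stationary Points and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakhleh, Shenouda and Nowak proved that, for univariate inputs and at least two tasks, the shallow ReLU interpolant with the least sum of squared weights is almost always the connect-the-dots function. Their theorem concerns global minimizers of a non-convex problem, and they asked whether gradient descent finds them. We extend the theorem to all local minimizers and all stationary points. These all represent the connect-the-dots function if and only if the labels satisfy an explicit condition. With $N$ data points and $T$ tasks, the condition holds almost always exactly when $T\ge N-2$. With fewer tasks, spurious local minima can exist at every width. We prove that training avoids them. For every $T\ge2$ and almost all labels, gradient descent with small weight decay and a large enough Gaussian initialization converges to a global minimizer of connect-the-dots form, with probability tending to one as the width grows. The proof uses no added noise and no smoothing of the activation, and it does not assume that the iterates converge.

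## 1 Introduction

This paper determines when the local solutions of multi-task weight decay problems represent the same function as the global solutions, and which function gradient descent learns. We consider networks $f_\theta:\mathbb R\to\mathbb R^T$, with one output per task, of the form

$$f_\theta(x)=\sum_{k=1}^K v_k(w_kx+b_k)_++Ax+c. \tag{1}$$

The $k$th neuron is $z_k=(v_k,w_k,b_k)\in\mathbb R^{T+2}$, and $W=(A,c)\in\mathbb R^{T\times 2}$ is the residual connection. The data are inputs $x_1<\dots<x_N$, with $N\ge3$, and labels $Y=(y_1,\dots,y_N)\in(\mathbb R^T)^N$. For a width $K\ge N-2$, we study the interpolation problem

$$\min_\theta\ \frac12\sum_{k=1}^K\big(\|v_k\|^2+w_k^2\big)\quad\text{subject to } f_\theta(x_i)=y_i,\quad i=1,\dots,N, \tag{2}$$

and the corresponding training objective

$$F(\theta)=\frac12\sum_{i=1}^N\|y_i-f_\theta(x_i)\|^2+\frac\lambda2\sum_{k=1}^K\big(\|v_k\|^2+w_k^2\big). \tag{3}$$

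This is the setting of Nakhleh, Shenouda and Nowak (2024). Their main theorem gives an exact condition under which every *global* minimizer of (2) represents the connect-the-dots interpolant $f_{\mathcal D}$. The condition holds almost always if $T\ge2$. They leave open whether gradient-based training reaches such a minimizer.

Non-convexity is a real obstacle. Take $x_i=i$ for $i=1,\dots,5$, with labels $(0,0),(0,0),(1,0),(3,1),(5,3)$. The unique optimal function is $f_{\mathcal D}$, at cost $2+\sqrt2$. However,

$$f(x)=\big(2(x-\tfrac52)_+,\ 2(x-\tfrac72)_+\big)$$

is the only interpolant with two knots. It costs $4$, and after padding with inactive neurons it is a local minimizer at every width.

Our contributions are as follows.

**Uniqueness Among All Stationary Points.** We give a necessary and sufficient condition for every stationary point of (2), or equivalently every local minimizer, to represent $f_{\mathcal D}$. It excludes certain linear relations on windows of consecutive data points. The condition of Nakhleh et al. is the case of windows of length two.

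**The Number of Tasks Required.** This stronger uniqueness holds for almost all labels exactly when $T\ge N-2$. For Gaussian labels and large $N$, it holds with high probability if $T\ge(\frac12+\epsilon)N$ and fails with high probability if $T\le(\frac16-\epsilon)N$.

**Gradient Descent Connects the Dots.** Two tasks already suffice for training. For almost all labels and a suitable range of hyperparameters, gradient descent on a wide finite network converges with high probability to the unique function minimizing (3). This function has knots only at data points and is within $O(\lambda)$ of $f_{\mathcal D}$ on $[x_1,x_N]$.

## 2 Related Works

**Characterizations of global solutions:** Univariate single-task solutions were described by Savarese et al. (2019), Hanin (2021) and Debarre et al. (2022). The last of these works uses a piecewise linear dual certificate and also identifies the sparsest solutions. We use a vector-valued certificate that need not be dual feasible. Nakhleh et al. (2024) treat global solutions with several tasks. Kim et al. (2025) describe optimal sets through convex duality, including for vector outputs.

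**Stationary points:** The result closest to our Theorem 3.1 is due to Drabik et al. (2026). They show that in univariate binary classification with a free residual connection, every KKT point is globally optimal. Their networks have one output. The example above shows that the analogous statement fails for multi-task regression, and our results identify the obstruction.

**Training dynamics:** Williams et al. (2019) study the attraction of knots to data points under gradient flow. Shevchenko et al. (2022) and Liang et al. (2026) describe infinite-width limits of noisy SGD. For noiseless training, Chizat and Bach (2018) show that a mean-field flow with sufficiently spread-out support is globally optimal in the limit, *provided that it converges*. Petit et al. (2026) extend this conditional statement to further models with vector output weights. For ReLU networks on finite data, training from a small initialization can fail at arbitrarily large width (Boursier and Flammarion, 2025).

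**Origins of the techniques:** From Chizat and Bach we take the idea of reaching a contradiction through neurons that grow without bound. We replace their support condition by a structural lemma and a null-set argument in the spirit of Lee et al. (2016). Our treatment of the initial phase is a lazy-training estimate (Chizat et al., 2019). Limit curves of subgradient iterations are standard (Davis et al., 2020). Lai and Song (2025) and Chzhen and Schechtman (2026) obtain approximate descent by projecting iterates onto strata. We implement that idea with a single proximal map, which gives constants independent of the width.

## 3 Stationary Points of the Multi-Task Interpolation Problem

Write $I_i=(x_i,x_{i+1})$, and define the slopes and slope changes of the labels by

$$s_i=\frac{y_{i+1}-y_i}{x_{i+1}-x_i},\qquad \Delta_i=s_i-s_{i-1}\quad(2\le i\le N-1).$$

The function $f_{\mathcal D}$ is the piecewise linear interpolant whose slope changes by $\Delta_i$ at each interior $x_i$ and nowhere else. For $2\le i\le N-1$, let $h_i$ be the hat function supported on $[x_{i-1},x_{i+1}]$ with $h_i(x_i)=1$.

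A neuron with $w\neq0$ has its *knot* at $t=-b/w$. Up to an affine function it equals $u(x-t)_+$, where $u=|w|v$. Since the residual connection is free, a set of neurons can interpolate the data exactly when

$$\sum_k h_i(t_k)u_k=\Delta_i,\qquad 2\le i\le N-1. \tag{4}$$

To define stationarity, put $p=(w,b)$ and $\xi_i=(x_i,1)$. For $R=(r_1,\dots,r_N)\in(\mathbb R^T)^N$, let

$$D(R)=\sum_i r_i\xi_i^\top,\qquad \phi_R(z)=\sum_i\langle r_i,v\rangle(\xi_i^\top p)_+-\frac\lambda2\big(\|v\|^2+w^2\big).$$

With $\lambda=1$, the Lagrangian of (2) is $-\sum_k\phi_R(z_k)-\langle D(R),W\rangle$ plus a constant.

Let $L(z)$ be the subspace on which every preactivation $\xi_i^\top p$ that vanishes at $z$ remains zero. Near $z$, the restriction of $\phi_R$ to $L(z)$ is a quadratic form. Denote its gradient by $\nabla^\circ\phi_R(z)$, and call $z$ *critical* if this gradient is zero. A feasible $\theta$ is a *stationary point* of (2) if there is an $R$ with $D(R)=0$ for which all its neurons are critical.

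This notion includes all KKT points, whatever derivative is assigned to the ReLU at zero. To see this, replace each $(\xi_i^\top p)_+$ in $\phi_R$ by $\sigma_i\xi_i^\top p$, and let $H_{R,\sigma}$ be the Hessian of the resulting quadratic form. If $\sigma_i=1$ at the positive preactivations of $z$ and $\sigma_i=0$ at the negative ones, then

$$\operatorname{proj}_{L(z)}H_{R,\sigma}z=\nabla^\circ\phi_R(z). \tag{5}$$

### 3.1 Characterization and Uniqueness

Call $\{j,\dots,l\}$, with $2\le j<l\le N-1$, an *alternating window* if $\Delta_j,\dots,\Delta_l$ are all nonzero and

$$\sum_{i=j}^l(-1)^i\beta_i\Delta_i=0\quad\text{for some }\beta_j,\dots,\beta_l>0. \tag{6}$$

A window of length two is alternating exactly when its two vectors are nonzero and aligned. Thus Theorem 3.1 of Nakhleh et al. (2024) says that $f_{\mathcal D}$ is always globally optimal, and is the only globally optimal function if and only if there is no alternating window of length two. The longer windows govern the remaining stationary points.

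**Theorem 3.1.** *For any data, any $T\ge1$ and any $K\ge N-2$, the following are equivalent.*

*(a) There is no alternating window.*

*(b) Every stationary point of (2) represents $f_{\mathcal D}$.*

*(c) Every local minimizer of (2) represents $f_{\mathcal D}$.*

*(d) No interpolating network has fewer neurons than $f_{\mathcal D}$ has knots.*

**Corollary 1.** *Fix the inputs.*

*(i) If $T\ge N-2$, then (a)–(d) hold for almost all labels.*

*(ii) If $T\le N-3$, they fail on a nonempty open set of labels. If also $T\ge2$, then for almost all labels in this set, (2) has a non-global local minimizer at every width $K\ge N-2$.*

*(iii) For independent standard Gaussian labels,*

$$\mathbb P\big(\mathrm{Bin}(\lfloor N/3\rfloor-1,\tfrac12)\ge T\big)\ \le\ \mathbb P\big(\text{(a)–(d) fail}\big)\ \le\ \mathbb P\big(\mathrm{Bin}(N-1,\tfrac12)\ge T\big).$$

Both proofs are in Appendix A.1. We give the central step here. Suppose that $D(R)=0$, and define the *certificate*

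$$g(t)=\lambda^{-1}\sum_i r_i(x_i-t)_+.$$

It vanishes outside $(x_1,x_N)$, so $g=\sum_{i=2}^{N-1}g_ih_i$ with $g_i=g(x_i)$. Every function of this form comes from exactly one such $R$, for which $r_i/\lambda$ is the slope change of $g$ at $x_i$. For a neuron with $w\ne0$ and knot $t$,

$$\phi_R(z)=\lambda\Big(|w|\langle v,g(t)\rangle-\tfrac12\|v\|^2-\tfrac12w^2\Big). \tag{7}$$

If $w=0$, then $\phi_R(z)=-\lambda\|v\|^2/2$.

Call $t$ a *contact* if $\|g(t)\|=1$ and either $t$ is a data point or $\langle g(t),g'(t)\rangle=0$. Differentiate (7) in $v$ and $w$, and also in $t$ when $t$ is not a data point. This gives

$$z\text{ is critical}\iff (v,w)=0,\ \text{ or }\ w\ne0,\ t\text{ is a contact and }v=|w|g(t). \tag{8}$$

Hence a network of critical neurons represents

$$f(x)=\int g(t)(x-t)_+\,d\mu(t)+\text{an affine function}, \tag{9}$$

where $\mu=\sum_k w_k^2\delta_{t_k}$ is concentrated on the contacts. The values $f(x_i)$ have slope changes $\hat\Delta_i=\int h_ig\,d\mu$. A *run* is a maximal interval $[x_j,x_l]$, with $j<l$, such that $\mu(I_i)>0$ for all $j\le i<l$.

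**Lemma 3.2.** *Let $\mu$ be any finite positive measure concentrated on the contacts of $g$. Every run $[x_j,x_l]$ has $2\le j<l\le N-1$ and is of one of two types.*

- *Flat: $g$ is constant on the run, and $\{j,j+1\}$ is an alternating window for $\hat\Delta$.*
- *Tangent: $\|g_i\|>1$ for $j\le i\le l$; each $I_i$ in the run contains exactly one contact and has $g'\ne0$; and $\{j,\dots,l\}$ is an alternating window for $\hat\Delta$.*

*If there is no run, (9) is the connect-the-dots interpolant of its own values.*

*Proof.* If $t_i\in I_i$ is a contact, then

$$\|g(t)\|^2=1+\|g'(t_i)\|^2(t-t_i)^2\qquad\text{on }[x_i,x_{i+1}]. \tag{10}$$

Since $g(x_1)=g(x_N)=0$, neither $I_1$ nor $I_{N-1}$ contains a contact. By (10), either $g$ is a constant unit vector on $[x_i,x_{i+1}]$, or $t_i$ is the only contact there and both endpoint values have norm greater than one. Intervals of the two kinds cannot share an endpoint, so a run contains only one kind.

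In the first case, $\hat\Delta_j$ and $\hat\Delta_{j+1}$ are positive multiples of the same unit vector.

In the second case, $\mu$ restricted to $(x_{j-1},x_{l+1})$ consists of one atom at each of $t_j,\dots,t_{l-1}$. Tangency gives $\langle g_i,g(t)\rangle=1$ for each atom $t$ adjacent to $x_i$. Therefore $\langle g_i,\hat\Delta_i\rangle=\int h_i\,d\mu>0$, and $\hat\Delta_i\neq0$. Choose $\beta_j,\dots,\beta_l>0$ successively so that $\psi=\sum_{i=j}^l(-1)^i\beta_ih_i$ vanishes at each of these atoms. Then

$$\sum_{i=j}^l(-1)^i\beta_i\hat\Delta_i=\int\psi g\,d\mu=0.$$

If there is no run, $\mu$ is concentrated on $x_2,\dots,x_{N-1}$. ∎

**Remark 1.** The lemma also applies to stationary points of (3) with any differentiable loss. One takes $r_i$ to be the negative gradient of the loss with respect to $f_\theta(x_i)$. Such a point connects the dots between its fitted values whenever those values have no alternating window.

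## 4 Multi-Task Training by Gradient Descent

Corollary 1 shows that spurious local minima are typical when there are few tasks and many data points. We now show that wide networks avoid them. Initialize

$$z_1,\dots,z_K\ \text{ i.i.d. }\ \mathcal N\big(0,\tfrac{\alpha^2}{K}I_{T+2}\big),\qquad W=0.$$

Train all parameters by $\theta_{n+1}=\theta_n-\gamma_n\nabla F(\theta_n)$, taking the derivative of the ReLU at zero to be zero.

**Theorem 4.1.** *Fix the inputs and $T\ge2$. For almost all labels, there are $\alpha_0,c_0>0$ such that the following holds whenever $\alpha\ge\alpha_0$ and $0<\lambda\le c_0/\alpha^2$.*

*All global minimizers of (3), at all widths $K\ge N-2$, represent one function $f_\lambda$. It is the connect-the-dots interpolant of its own values, and*

$$\sup_{[x_1,x_N]}\|f_\lambda-f_{\mathcal D}\|\le\frac{4\lambda}{\min_i(x_{i+1}-x_i)}. \tag{11}$$

*There is a $\bar\gamma>0$, independent of $K$, such that for any positive nonincreasing step sizes with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2\le\bar\gamma$,*

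$$\lim_{K\to\infty}\mathbb P\Big(F(\theta_n)\to\min F\ \text{ and }\ f_{\theta_n}\to f_\lambda\text{ locally uniformly, as }n\to\infty\Big)=1.$$

*If $T\ge N-2$, this probability is at least $1-Ce^{-c'K}$ for constants $C,c'>0$ independent of $K$.*

The event in the theorem is exact convergence at a fixed finite width. The initial knots are spread over the whole line and the limit has knots only at data points, so the network does not stay in the lazy regime.

The proof is in Appendix A.2. We first show that the objective becomes small and that all limit points are stationary. By Lemma 3.2, a suboptimal limit then has a tangent run. By (10), the knots in this run sit at strict local minima of $\|g\|$, which are unstable positions for a neuron.

At infinite width, discrete steps preserve absolute continuity of the distribution of neurons. Almost every neuron near such a knot therefore leaves it. Some of these neurons would then grow without bound, which is impossible. A gap between the stationary values transfers the conclusion to finite width.

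## 5 Conclusion and Discussion

The alignment condition for global uniqueness is the shortest member of a family of conditions. The full family decides whether all stationary points connect the dots, and $N-2$ tasks are needed for this to hold almost always. For gradient descent on a wide network, two tasks suffice.

Both theorems concern shallow networks with univariate inputs. Theorem 4.1 requires a large enough initialization scale and small enough weight decay. It gives no convergence rate, and for $T<N-2$ it gives no explicit width. Quantitative bounds and an extension to mini-batch training are not addressed here.

## A Proofs of Main Results

### A.1 Proof of Theorem 3.1 and Corollary 1

**(a) implies (b).** A stationary point has the form (9) with $\hat\Delta=\Delta$. By Lemma 3.2 it has no run, so it represents $f_{\mathcal D}$.

**(b) implies (c).** We show that every local minimizer is stationary. The constraints may be degenerate, so the existence of multipliers needs an argument.

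A neuron that is affine on the data can be shrunk while the residual connection compensates. At a local minimizer, such a neuron therefore has $(v,w)=0$, and we set it aside. Every other neuron has $u_k\neq0$ and $t_k\in(x_1,x_N)$. The rescaling $(v,p)\mapsto(sv,p/s)$ shows that $\|v_k\|=|w_k|$. Hence the pairs $(u_k,t_k)$ locally minimize $\sum\|u_k\|$ subject to (4).

Partition the data points into maximal blocks $[x_j,x_l]$, with $j\le l$, in which every $I_i$ contains a knot. The constraints (4) indexed by a block involve only the neurons of that block. Fix a block, and let $V$ be the span of its vectors $u_k$. Let these vectors vary in $V$, and let the knots that are not at data points vary. This gives a smooth local problem with $V$-valued constraints.

We claim that the derivative of its constraint map is onto. Otherwise there is a nonzero $\psi=\sum\psi_ih_i$, with indices in the block and $\psi_i\in V$, such that

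- $\psi(t_k)=0$ at every knot of the block, and
- $\langle\psi'(t_k),u_k\rangle=0$ at every such knot that is not a data point.

Since $\psi$ has a zero inside each interval of the block, $\psi(x_{i+1})$ is a negative multiple of $\psi(x_i)$ for $j\le i<l$. So $\psi$ is nonzero at every data point of the block, and no knot lies at one. On each interval, $\psi'$ is a nonzero multiple of $\psi(x_j)$. Thus the nonzero vector $\psi(x_j)\in V$ is orthogonal to every $u_k$, a contradiction.

Lagrange's theorem now gives multipliers $g_i\in V$. Collect them over all blocks into $g=\sum g_ih_i$. Then $g(t_k)=u_k/\|u_k\|$ for all $k$, and $\langle g'(t_k),u_k\rangle=0$ whenever $t_k$ is not a data point. By (8), all neurons are critical.

**(c) implies (d).** Suppose that $n$ neurons can interpolate, where $n$ is less than the number of knots of $f_{\mathcal D}$. The minimum of (2) at width $n$ is attained, because it amounts to minimizing $\sum\|u_k\|$ subject to (4) with $t_k\in[x_1,x_N]$.

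Pad a minimizer with $K-n$ neurons $(0,0,-1)$. After any small perturbation, the added neurons still vanish on the data. The first $n$ neurons must then still interpolate, so the cost cannot decrease. This local minimizer has too few knots to represent $f_{\mathcal D}$.

**(d) implies (a).** Suppose that (6) holds. Put $P_i=\sum_{k=j}^i(-1)^k\beta_k\Delta_k$, so that $P_{j-1}=P_l=0$. For $j\le i<l$, define $t_i\in I_i$ and $u_i$ by

$$h_i(t_i)=\frac{\beta_{i+1}}{\beta_i+\beta_{i+1}},\qquad u_i=(-1)^i\big(\beta_i^{-1}+\beta_{i+1}^{-1}\big)P_i.$$

For $j\le i\le l$, these neurons contribute $(-1)^i(P_i-P_{i-1})/\beta_i=\Delta_i$ to constraint $i$ of (4). They contribute nothing to the other constraints. So $l-j$ neurons replace $l-j+1$ knots of $f_{\mathcal D}$, and (d) fails. ∎

**Proof of Corollary 1.** The linear map $Y\mapsto\Delta$ is onto. If $T\ge N-2$, the $\Delta_i$ are almost always linearly independent, which gives (i).

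If $T\le N-3$, require the vectors $(-1)^i\Delta_i$, for $2\le i\le T+2$, to be the vertices of a simplex with the origin in its interior. This is a nonempty open condition, and it implies (6). If also $T\ge2$, then $f_{\mathcal D}$ is almost always the only globally optimal function, by the theorem of Nakhleh et al. stated in Section 3.1. This gives (ii).

For (iii) we use Wendel's (1962) theorem. The convex hull of $n$ independent standard Gaussian vectors in $\mathbb R^T$ contains the origin with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)\ge T)$. In that event, the origin is almost surely an interior point.

Each $(-1)^i\Delta_i$ is a positive combination of the vectors $(-1)^{k+1}y_k$ with $|k-i|\le1$. So (6) places the origin in the convex hull of the $N$ signed labels, which gives the upper bound.

For the lower bound, the $\lfloor N/3\rfloor$ vectors $(-1)^i\Delta_i$ with $i=2,5,8,\dots$ are independent isotropic Gaussians. If the origin is interior to their convex hull, every vector is a strictly positive combination of them. Then $\{2,\dots,N-1\}$ is almost surely an alternating window. ∎

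### A.2 Proof of Theorem 4.1

**States.** We treat finite and infinite widths together. A *state* $\theta=(z,W)$ consists of a square-integrable random vector $z=(v,w,b)$ and a matrix $W=(A,c)$. Set $\|\theta\|^2=\mathbb E\|z\|^2+\|W\|^2$, and define

$$f_\theta(x)=\mathbb E[v(wx+b)_+]+Ax+c,\qquad r_i=y_i-f_\theta(x_i),$$

$$F(\theta)=\tfrac12\|R\|^2+\tfrac\lambda2\mathbb E\big(\|v\|^2+w^2\big).$$

Both the residual $R$ and $F$ are Lipschitz on bounded sets. A network of width $K$ is the state in which $z=\sqrt K z_k$ for a uniformly random $k$. The symbol $\mathbb E$ always averages over neurons.

From now on, subscripts on $z$ count iterations. With $\sigma(z)_i=\mathbf 1\{\xi_i^\top p>0\}$, gradient descent reads

$$z_{n+1}=z_n+\gamma_nd_n,\qquad d_n=H_{R_n,\sigma(z_n)}z_n,\qquad W_{n+1}=W_n+\gamma_nD(R_n). \tag{12}$$

A state is *stationary* if its own residual satisfies $D(R)=0$ and $z$ is almost surely critical for $\phi_R$. It then has the form (9), with $\mu(S)=\mathbb E[w^2;\,-b/w\in S]$, so Lemma 3.2 applies.

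Write $\tau_n=\sum_{j<n}\gamma_j$ and $\Gamma_n=\gamma_n+\sum_{j\ge n}\gamma_j^2$. Let $n^+$ be the first index with $\tau_{n^+}\ge\tau_n+1$.

**Descent and boundedness.** A step that crosses a kink can increase $F$. We therefore compare the iterates with nearby points that do not cross.

**Lemma A.1.** *There are maps $\pi_\eta:\mathbb R^2\to\mathbb R^2$ for $\eta\ge0$, with $\pi_0$ the identity, such that:*

1. *$\langle p-\tilde p,\pi_\eta p-\pi_\eta\tilde p\rangle\ge\|\pi_\eta p-\pi_\eta\tilde p\|^2$.*
2. *$\|\pi_\eta p-\pi_{\eta'}p\|\le C|\eta-\eta'|$.*
3. *If $\|p-\tilde p\|\le\eta$, then $\pi_\eta p$ lies in every half-plane $\{q:\pm\xi_i^\top q\le0\}$ that contains $\tilde p$.*
4. *If $\pi_\eta p$ and $\pi_\eta\tilde p$ have the same preactivation signs, all nonzero, then $\pi_\eta p-\pi_\eta\tilde p=p-\tilde p$.*

*Proof.* Let $n_i=\xi_i/\|\xi_i\|$, and let $e_i\perp n_i$ be a unit vector. No two of the $e_i$ are parallel. Hence, for large $\ell$, the polygon

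$$Z=\{q:|\langle q,e_i\rangle|\le \ell\text{ for all }i\}$$

contains all the points $\pm\ell e_i\pm n_i$. Let $\pi_\eta$ be the proximal map of $\eta$ times the support function of $Z$. Thus $p'=\pi_\eta p$ exactly when $p=p'+\eta q$ for some $q$ maximizing $\langle\cdot,p'\rangle$ over $Z$.

Property 1 holds for every proximal map. Property 2 follows from it, since $p'=\pi_{\eta'}(p'+\eta'q)$.

For property 3, suppose that $p'=ae_i+a'n_i$ with $a'>0$. Then

$$\ell|a|+a'\le\langle q,p'\rangle\le \ell|a|+a'\langle q,n_i\rangle.$$

So $\langle q,n_i\rangle\ge1$ and $\langle p,n_i\rangle>\eta$, which forces $\langle\tilde p,n_i\rangle>0$. The same argument applies to $-n_i$.

For property 4, the edge normals of $Z$ are among the $\pm e_i$. The maximizer $q$ is therefore the same vertex for both points. ∎

**Lemma A.2.** *Given the data, $\lambda$ and $B$, there are constants $M,C,\bar\gamma>0$ with the following property. Suppose that $\|\theta_0\|\le B$ and $\sum\gamma_n^2\le\bar\gamma$. Then $C\Gamma_0\le1$, and $\|\theta_n\|\le M$ and $\gamma_n\|H_{R_n,\sigma}\|\le\frac12$ for all $n$ and $\sigma\in[0,1]^N$. Moreover, there are numbers $G_j\ge\gamma_j\mathbb E\|d_j^v\|^2$ such that, for $m\le n$,*

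$$F(\theta_n)+\sum_{j=m}^{n-1}G_j\le F(\theta_m)+C\Gamma_m, \tag{13}$$

$$\|\theta_n-\theta_m\|\le\Big((\tau_n-\tau_m)\sum_{j=m}^{n-1}G_j\Big)^{1/2}+C\Gamma_m. \tag{14}$$

*Here $d_j^v$ is the $v$-component of $d_j$.*

*Proof.* Assume inductively that $\|\theta_j\|\le M$ for $j<n$, with $M$ to be chosen below. Constants $C$ may depend on $M$, while constants $C_0$ may not. For $\gamma_0\le1$ we also have $\|\theta_n\|\le C$.

Let $\Lambda$ bound $\|H_{R,\sigma}\|$ over all states of norm at most $M$. Put $\eta_j=\Lambda\gamma_j\|z_j\|$, and define

$$\bar z_j=(v_j,\pi_{\eta_j}p_j),\qquad \bar z_j'=(v_{j+1},\pi_{\eta_j}p_{j+1}).$$

Let $\bar\theta_j=(\bar z_j,W_j)$, $\bar\theta'_j=(\bar z_j',W_{j+1})$ and $G_j=\|\bar\theta_j'-\bar\theta_j\|^2/\gamma_j$. By properties 1 and 2, both $\bar z_j$ and $\bar z_j'$ are within $C\gamma_j\|z_j\|$ of $z_j$, and

$$\|\bar\theta_{j+1}-\bar\theta_j'\|\le C(\gamma_j^2+\gamma_j-\gamma_{j+1}). \tag{15}$$

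Let $\bar R=R_j+O(\gamma_j)$ be the average of the residuals of $\bar\theta_j$ and $\bar\theta_j'$. Expanding the squared loss gives

$$F(\bar\theta_j)-F(\bar\theta_j')=\mathbb E[\phi_{\bar R}(\bar z_j')-\phi_{\bar R}(\bar z_j)]+\langle D(\bar R),W_{j+1}-W_j\rangle.$$

By property 3, $\phi_{\bar R}$ agrees at both $\bar z_j$ and $\bar z_j'$ with the quadratic form whose Hessian is $H_{\bar R,\sigma(z_j)}$. The difference inside the expectation is therefore

$$\big\langle H_{\bar R,\sigma(z_j)}\tfrac{\bar z_j+\bar z_j'}2,\ \bar z_j'-\bar z_j\big\rangle=\langle d_j,\bar z_j'-\bar z_j\rangle+O(\gamma_j^2\|z_j\|^2).$$

Property 1 gives $\gamma_j\langle d_j,\bar z_j'-\bar z_j\rangle\ge\|\bar z_j'-\bar z_j\|^2$. Hence

$$F(\bar\theta_j')\le F(\bar\theta_j)-G_j+C\gamma_j^2.$$

Summing and using (15) proves (13) up to time $n$. The triangle and Cauchy–Schwarz inequalities give (14).

It remains to close the induction, which needs care because the biases are not penalized. Write $u=(v,w)$ for the rest of this proof. If $C\Gamma_0\le1$, then (13) bounds $\sum_{j<n}G_j$ by $C_0$. It also bounds $\mathbb E\|u_j\|^2$ and $\|R_j\|$ by $C_0$ for $j\le n$.

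Put $X=1+2\max|x_i|$ and $U=\{z:|b|\ge X\|u\|\}$. On $U$, all preactivations have the sign of $b$ and magnitude at least $\|z\|/3$. For small $\gamma_0$, property 4 therefore gives

$$G_j\ge\gamma_j\big(\mathbb E[\|d_j\|^2;z_j\in U]+\|D(R_j)\|^2\big). \tag{16}$$

On $U$, the direction $d$ is the gradient of $\sigma v^\top Dp-\frac\lambda2\|u\|^2$, where $\sigma\in\{0,1\}$ and $D=D(R_j)$. So

$$\lambda\|u\|\le\|d\|+\|D\|\|z\|,\qquad |d^b|\le\|D\|\|u\|.$$

Take a smooth $\chi\ge0$ that equals one near zero and vanishes on $[X^{-2},\infty)$. Let $V(z)=b^2\chi(\|u\|^2/b^2)$, with $V=0$ when $b=0$. This function vanishes outside $U$. It is 2-homogeneous and smooth away from the origin, so its gradient is Lipschitz. It satisfies

$$\|\nabla_uV\|\le C_0\|u\|,\qquad|\partial_bV|\le C_0\|z\|,\qquad\|z\|^2\le C_0(V+\|u\|^2).$$

It follows that

$$\langle\nabla V,d\rangle\le C_0\mathbf 1_U\|u\|\big(\|d\|+\|D\|\|z\|\big)\le C_0\mathbf 1_U\big(\|d\|^2+\|D\|^2\|z\|^2\big).$$

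Together with (16), this gives

$$1+\mathbb EV(z_{j+1})\le(1+C_0G_j+C\gamma_j^2)\big(1+\mathbb EV(z_j)\big).$$

Thus $\mathbb EV(z_n)\le C_0$, and so $\mathbb E\|z_n\|^2\le C_0$. Since $R_n$ is bounded and the $\xi_i$ span $\mathbb R^2$, we get $\|\theta_n\|\le C_0$. Choose $M$ larger than $B$ and this last constant. Then choose $\bar\gamma$ small enough for all the smallness requirements above. ∎

In particular, $F(\theta_n)$ converges, $\sum G_j<\infty$, and

$$\max_{n\le j\le n^+}\|\theta_j-\theta_n\|\to0. \tag{17}$$

**Limit points are stationary.** Fix a trajectory as in Lemma A.2. A *neuron path* is any nonzero solution of the $z$-recursion in (12), driven by the residuals of this trajectory.

**Lemma A.3.** *Suppose that $n_k\to\infty$ and $R_{n_k}\to R$. For each $k$, take a neuron path scaled to have norm one at step $n_k$. Interpolate it linearly at the times $\tau_j-\tau_{n_k}$. A subsequence converges uniformly on $[0,1]$ to a nonvanishing Lipschitz curve $\zeta$ that satisfies, almost everywhere,*

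$$\dot\zeta=\nabla^\circ\phi_R(\zeta),\qquad \tfrac{d}{d\tau}\phi_R(\zeta)=\|\dot\zeta\|^2,\qquad\langle\zeta,\dot\zeta\rangle=2\phi_R(\zeta). \tag{18}$$

*Proof.* The curves are uniformly Lipschitz and bounded away from zero. Pass to a subsequence along which they converge uniformly and their activation vectors converge weak-$*$ to some $\sigma(\tau)\in[0,1]^N$. The matrix $H_{R,\sigma}$ is affine in $\sigma$, so (17) gives $\dot\zeta=H_{R,\sigma(\tau)}\zeta$. Here $\sigma_i(\tau)$ is one where the $i$th preactivation of $\zeta$ is positive, and zero where it is negative.

A Lipschitz function has derivative zero almost everywhere on its zero set. Hence $\dot\zeta\in L(\zeta)$ almost everywhere, and (5) gives the first identity. Since $\phi_R$ is locally Lipschitz, its derivative along $\zeta$ equals its directional derivative along $\dot\zeta$, which gives the second. The third is Euler's identity. ∎

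Write $\hat z=z/\|z\|$, and define measures $\nu_n(S)=\mathbb E[\|z_n\|^2;\hat z_n\in S]$ on the unit sphere. The pairs $(\nu_n,W_n)$ are relatively compact for weak convergence. By homogeneity, $f_{\theta_n}(x)$ and $F(\theta_n)$ are continuous functions of these pairs.

Any subsequential limit $(\nu,W)$ comes from a state: sample from the normalized $\nu$ and multiply by the square root of its mass, taking $z=0$ if $\nu=0$. We call this a *limit state*.

**Lemma A.4.** *Every limit state is stationary, and every point in the support of $\nu$ is critical.*

*Proof.* Let the limit be taken along $n_k$. By (17), $W_{n_k^+}-W_{n_k}$ tends both to zero and to $D(R)$. So $D(R)=0$.

Let $z_*\in\operatorname{supp}\nu$. Every neighborhood of $z_*$ has $\nu_{n_k}$-mass bounded below for large $k$, while $\mathbb E\|z_{n_k^+}-z_{n_k}\|^2\to0$. We can therefore choose, for each $k$, a neuron path such that

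$$\hat z_{n_k}\to z_*,\qquad \|z_{n_k^+}-z_{n_k}\|/\|z_{n_k}\|\to0.$$

The limit curve has $\zeta(0)=\zeta(1)=z_*$. By (18), it is constant and $z_*$ is critical. ∎

**Stationary states with small objective.** Let $\mathcal O$ be the set of labels for which any two consecutive $\Delta_i$ are linearly independent. If $T\ge N-2$, require instead that all the $\Delta_i$ be linearly independent. In both cases, $\mathcal O$ is open and has full measure.

Take $Y\in\mathcal O$, and let $\rho>0$ be its distance to the complement. Call a stationary state *low* if $F<\rho^2/2$. Its fitted values lie in $\mathcal O$, so it has no flat run. Call a low state *good* if it has no run at all. When $T\ge N-2$, every low state is good.

If $D(R)=0$, then any state $\theta'$ with residual $R'$ satisfies

$$F(\theta')=\langle R,Y\rangle-\tfrac12\|R\|^2+\tfrac12\|R'-R\|^2-\mathbb E\phi_R(z'). \tag{19}$$

Critical neurons have $\phi_R=0$. So the objective of a stationary state is $\langle R,Y\rangle-\frac12\|R\|^2$, which depends only on its residual.

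**Lemma A.5.** *Suppose that a good state exists. Then the minimizers of $F$ over all states are exactly the good states, and they represent one function $f_\lambda$. This function connects the dots between its own values and satisfies (11). The minimum is attained with $N-2$ neurons.*

*Proof.* In a good state, $\mu$ is concentrated on the data points. It charges each interior one, because $\hat\Delta_i\ne0$. Hence $\|g_i\|=1$ for all interior $i$, and $\|g\|\le1$ everywhere. By (7), $\phi_R\le0$, so (19) shows that the state is a minimizer.

By (19), any other minimizer has the same residual, and its neurons almost surely maximize $\phi_R$. It is therefore stationary and low, with the same certificate. Since $\|g\|\le1$, it has no tangent run. So it is good and connects the dots between the same values.

One neuron at each interior $x_i$, with $w^2=\mu(\{x_i\})$ and $v=|w|g_i$, attains the minimum. Finally, $r_i/\lambda$ is a slope change of $g$, and $\|g'\|\le2/\min_i(x_{i+1}-x_i)$. This gives (11). ∎

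**Lemma A.6.** *For almost every $Y$ and all sufficiently small $\lambda>0$, low states have only finitely many residuals.*

*Proof.* We use the following facts about semialgebraic sets (Bochnak et al., 1998, Sections 2.8 and 9.3). For a continuous semialgebraic map on a set $\mathcal P$:

- The image has dimension at most $\dim\mathcal P$.
- If all fibers have dimension at most $k$, then $\dim\mathcal P$ is at most $k$ plus the dimension of the image.
- The points with infinite fiber form a semialgebraic set of dimension less than $\dim\mathcal P$.

Also, a semialgebraic set of less than full dimension lies in the zero set of a nonzero polynomial.

For a low state, the indices $2,\dots,N-1$ split into consecutive blocks of two kinds.

The first kind is a singleton with $\hat\Delta_i\neq0$ and $g_i=\hat\Delta_i/\|\hat\Delta_i\|$. Such pairs form a set of dimension $T$.

The second kind is a tangent run $\{j,\dots,l\}$. The vector $g_j$ contributes $T$ dimensions. Given $g_i$, tangency places $g_{i+1}$ on the quadric

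$$(\langle g_i,q\rangle-1)^2=(\|g_i\|^2-1)(\|q\|^2-1).$$

This quadric omits $q=0$, so it has dimension at most $T-1$. The vectors $g_i$ determine the contacts, and the mass at each contact adds one dimension. These data determine $\hat\Delta$ on the block. The total is again at most $T$ dimensions per index.

Let $\mathcal P$ be the set of all pairs $(\hat\Delta,g)$ that admit such a block description. It is semialgebraic, has dimension at most $(N-2)T$, and does not depend on $Y$ or $\lambda$. It is invariant under positive scaling of $\hat\Delta$.

The labels are the fitted values plus $R$, and $R/\lambda$ is a fixed linear function of $g$. So there is a fixed linear map $\mathcal B$ with

$$\Delta/\lambda=\hat\Delta/\lambda+\mathcal Bg.$$

On $\mathcal P$, the map $(\hat\Delta,g)\mapsto\hat\Delta+\mathcal Bg$ has finite fibers outside the zero set of some nonzero polynomial $P$. For almost every $Y$, the top-degree homogeneous part of $P$ does not vanish at $\Delta$. Then $P(\Delta/\lambda)\ne0$ for all small $\lambda$, so only finitely many certificates $g$ occur. ∎

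**The objective becomes small.** The functions $p\mapsto(\xi_i^\top p)_+$ are linearly independent, because their kinks lie on distinct lines. Their Gram matrix under the standard Gaussian law is therefore at least $\kappa_0^2I$ for some $\kappa_0>0$. Call an initial state *typical* if $W_0=0$ and

$$\mathbb E\|z_0\|^2\le\alpha^2(T+3),\qquad\sum_i\|f_{\theta_0}(x_i)\|^2\le1,\qquad \big(\mathbb E(\xi_i^\top p_0)_+(\xi_k^\top p_0)_+\big)_{i,k}\succeq\tfrac14\kappa_0^2\alpha^2I.$$

The *Gaussian state*, with $z_0\sim\mathcal N(0,\alpha^2I)$ and $W_0=0$, satisfies these inequalities strictly. At width $K$, the conditions concern averages of i.i.d. variables with exponential moments. By Chernoff's bound, they hold with probability at least $1-Ce^{-c'K}$.

Take a typical state with $\alpha\ge1$ and $\lambda\alpha^2\le1$. Apply Lemma A.2 with $B=\alpha\sqrt{T+3}$, and let $C_1$ denote constants that depend only on the data. We have $F(\theta_0)\le C_1$. By (13) and (14), $\sum G_j\le C_1$, and $\|\theta_j-\theta_0\|\le C_1$ whenever $\tau_j\le1$.

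The steps with $\tau_j\le1$ have total length at least one, so one of them satisfies $\mathbb E\|d_j^v\|^2\le C_1$. Since $d^v=\sum_ir_i(\xi_i^\top p)_+-\lambda v$, at that step

$$(\kappa_0\alpha/2-C_1)\|R_j\|\le C_1.$$

For large $\alpha$, this gives $F(\theta_j)\le C_1(\alpha^{-2}+\lambda\alpha^2)$.

Choose $\alpha_0$ and $c_0$ so that this bound is below $\rho^2/4$ and Lemma A.6 applies. Decrease $\bar\gamma$ so that $C\Gamma_0<\rho^2/4$. By (13) and Lemma A.4, *every limit state of a trajectory with a typical start is low*.

If $T\ge N-2$, all these limit states are good and represent $f_\lambda$. Hence $F(\theta_n)\to\min F$ and $f_{\theta_n}\to f_\lambda$ pointwise. The functions are uniformly Lipschitz, so the convergence is locally uniform. This proves the theorem, with the exponential bound, when $T\ge N-2$.

**Tangent runs are avoided at infinite width.** We now treat all $T\ge2$.

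**Lemma A.7.** *Every limit state of the trajectory started at the Gaussian state is good.*

*Proof.* The bounded sequence $R_n$ has finitely many limit points by Lemma A.6, and $R_{n+1}-R_n\to0$. So it converges to some $R$. Each step of (12) applies one of finitely many invertible linear maps to each neuron. Hence every $z_n$ has a density.

Put $Q(z)=\phi_R(z)/\|z\|^2$. By (18), along any limit curve,

$$\frac d{d\tau}Q(\zeta)=\frac{\|\dot\zeta\|^2\|\zeta\|^2-\langle\zeta,\dot\zeta\rangle^2}{\|\zeta\|^4}\ge0. \tag{20}$$

If $Q$ is constant along the curve, its value lies in

$$\Sigma=\{a:\nabla^\circ\phi_R(z)=2az\text{ for some }z\neq0\}.$$

This set is finite, since $\nabla^\circ\phi_R$ is given by one linear map on each of the finitely many sign patterns.

*Step 1: $Q$ is almost monotone.* Fix $a\in\mathbb R$ and $\epsilon>0$. We claim that there is an $n_0$ such that, for every neuron path and every $n\ge n_0$,

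$$Q(z_n)\ge a\quad\Longrightarrow\quad Q(z_j)\ge a-\epsilon\ \text{ for all }j\ge n. \tag{21}$$

Choose $a'\in(a-\epsilon,a)\setminus\Sigma$. For all large $n$, the inequality $Q(z_n)\ge a'$ implies both $Q(z_{n^+})\ge a'$ and $Q(z_j)\ge a-\epsilon$ for $n\le j\le n^+$. Otherwise, Lemma A.3 gives a limit curve that starts with $Q\ge a'$ and either reaches $Q\le a-\epsilon$ or ends with $Q\le a'$. The first case contradicts (20), and the second forces $a'\in\Sigma$. Iterating the implication proves (21).

*Step 2: $Q$ cannot be appreciably positive at late times.* Uniformly over neuron paths,

$$\log\|z_{n+1}\|-\log\|z_n\|=\gamma_n\big(2Q(z_n)+o(1)\big). \tag{22}$$

Fix $a>0$ and use (21) with $\epsilon=a/2$. A path with $Q(z_n)\ge a$ for some $n\ge n_0$ has $\|z_j\|\to\infty$. Since $\mathbb E\|z_j\|^2\le M^2$, Fatou's lemma shows that such paths form a null set. Thus, outside a single null set,

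$$Q(z_n)<1/m\quad\text{for all integers }m\ge1\text{ and all }n\ge n_0(m), \tag{23}$$

where $n_0(m)$ does not depend on the neuron.

*Step 3: neurons leave a tangent contact.* Suppose that some limit state $(\nu,W)$ has a tangent run. Then $\operatorname{supp}\nu$ contains a critical point $z_*$ whose knot $t_*$ is a contact in that run. Near $z_*$, we have $|w|g(t)=Jp$ for a fixed matrix $J$. By (7) and (10),

$$\phi_R(z)=\tfrac\lambda2\Big(\|g'(t_*)\|^2(wt_*+b)^2-\|v-Jp\|^2\Big).$$

The Hessian $H$ of this form has one positive eigenvalue $\kappa$, has $T$ negative eigenvalues, and has kernel $\mathbb Rz_*$.

Choose an open spherical cap $O$ around $z_*$ so small that, on its closure, no preactivation vanishes, $Q\le\kappa/8$, and $z_*$ is the only eigenvector of $H$. While $\hat z_j\in O$, a path obeys the linear recursion

$$z_{j+1}=(I+\gamma_jH_j)z_j,\qquad H_j=H_{R_j,\sigma(z_*)}\to H. \tag{24}$$

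Fix $n$ so large that $\|H_j-H\|\le\kappa/4$ and $\gamma_j\|H\|\le1$ for all $j\ge n$. Consider the initial values $z_n$ for which the solution of (24) satisfies

$$\limsup_j\tau_j^{-1}\log\|z_j\|\le\kappa/4.$$

They form a linear subspace. By (22), it contains the initial value of every path that stays in $O$ from step $n$ onward.

This subspace is proper. Let $e$ be a unit eigenvector for $\kappa$, and write $z_j=a_je+q_j$ with $q_j\perp e$. If $a_j\ge\|q_j\|$, then

$$a_{j+1}\ge(1+\gamma_j\kappa/2)a_j\ge\|q_{j+1}\|.$$

So the solution started at $e$ has growth rate at least $\kappa/2$. Since $z_n$ has a density, almost no neuron stays in $O$ from step $n$ onward.

*Step 4: contradiction.* Because $z_*\in\operatorname{supp}\nu$, we can choose times $n_k\to\infty$ and neurons outside all the null sets above, such that $\hat z_{n_k}\to z_*$. Let $m_k$ be the first later step at which the $k$th chosen neuron leaves $O$. Apply Lemma A.3 at the steps $m_k$.

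The limit curve starts on the boundary of $O$. Since $Q(z_*)=0$, (21) gives $Q(\zeta(0))\ge0$. Initially $\dot\zeta=H\zeta$, and $\zeta(0)$ is not an eigenvector of $H$. Hence (20) is strict near time zero, and $Q(\zeta(1))>0$. This contradicts (23) at the steps $m_k^+$. ∎

**Transfer to finite width.** By Lemmas A.5 and A.7, the Gaussian trajectory satisfies $F(\theta_n)\to F^*$, the minimum over all states. By Lemma A.6 and (19), there is an $F^\sharp\in(F^*,\rho^2/2)$ such that every stationary state with $F<F^\sharp$ is a minimizer. Fix $m$ with

$$F(\theta_m)+C\Gamma_m<F^\sharp.$$

Let $\theta_n^K$ be the trajectory whose initial state consists of the first $K$ terms of one i.i.d. $\mathcal N(0,\alpha^2I)$ sequence. We claim that for each fixed $n$, almost surely,

$$R_n^K\to R_n,\qquad W_n^K\to W_n,\qquad F(\theta_n^K)\to F(\theta_n)\qquad(K\to\infty).$$

Assume this at all earlier steps. The claim for $W_n^K$ follows from (12). A neuron at step $n$ is a function $\Phi(\mathbf R,z_0)$ of its initial value and of the earlier residuals $\mathbf R$. It is bounded by a constant times $\|z_0\|$, locally uniformly in $\mathbf R$. For almost every $z_0$, no preactivation vanishes along the Gaussian trajectory. So $\Phi(\cdot,z_0)$ is continuous at that trajectory's value of $\mathbf R$.

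Let $\Psi$ be either a coordinate of $v(\xi_i^\top p)_+$ or the function $\|v\|^2+w^2$. By dominated convergence,

$$\mathbb E\sup_{\|\mathbf R'-\mathbf R\|\le\delta}\big|\Psi(\Phi(\mathbf R',z_0))-\Psi(\Phi(\mathbf R,z_0))\big|\to0\qquad(\delta\to0).$$

Apply the law of large numbers to $\Psi(\Phi(\mathbf R,z_0))$ and to this supremum, for rational $\delta$. This proves the claim at step $n$.

Consequently, with probability tending to one, the width-$K$ start is typical and $F(\theta_m^K)+C\Gamma_m<F^\sharp$. The constant $C$ does not depend on $K$, so (13) gives $\lim_nF(\theta_n^K)<F^\sharp$. Every limit state is then a minimizer and represents $f_\lambda$. As before, $F(\theta_n^K)\to F^*$ and $f_{\theta_n^K}\to f_\lambda$ locally uniformly. Together with Lemma A.5, this proves Theorem 4.1. ∎
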